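# A SECANT METHOD WITH NEWTON-LIKE GLOBAL COMPLEXITY ON SELF-CONCORDANT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasi-Newton method whose matrices are positive definite, but not symmetric, is shown to minimize any nondegenerate self-concordant function of $n$ variables that is bounded below, to accuracy $\epsilon$, in
$$O(n+n\ln\kappa+n^2\Delta)+2n\log_2\log_2(1/\epsilon)$$
iterations. Here $\Delta$ is the initial error in the function value, and the initial matrix is symmetric and within a factor $\kappa$ of the Hessian at the starting point. An iteration consists of a backtracking line search, one gradient evaluation, and a rank-one update. No bound of this form holds for the BFGS method with the same line search. On uniformly convex functions with Lipschitz gradient, the method converges R-linearly at a rate independent of $n$. If the Hessian is also Lipschitz continuous at the solution, the convergence is Q-superlinear and $2n$-step quadratic.

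**Key words.** quasi-Newton methods, minimization, global convergence, self-concordance, complexity

**AMS subject classifications.** 65K05, 90C53, 90C60

**1. Introduction.** This paper asks whether a secant method with an ordinary line search can have a global efficiency guarantee of the same form as that of Newton's method. We consider the problem
$$\min_{x\in\mathbf R^n} f(x) \tag{1.1}$$
and the iteration
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k, \tag{1.2}$$
where $g_k=\nabla f(x_k)$ and $\alpha_k>0$. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the update to be studied is
$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)(y_k+B_k^Ts_k)^T}{y_k^Ts_k+s_k^TB_ks_k}. \tag{1.3}$$
By the Sherman–Morrison formula, the inverse $H_k=B_k^{-1}$ obeys a recursion of the same form,
$$H_{k+1}=H_k+(s_k-H_ky_k)w_k^T,\qquad w_k=\frac{s_k+H_k^Ty_k}{y_k^Ts_k+y_k^TH_ky_k}. \tag{1.4}$$
Thus the direction and the update cost $O(n^2)$ operations.

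Powell [14] proved that the BFGS method with a Wolfe line search is globally convergent on smooth convex problems. Byrd and Nocedal [3] introduced the measure $\operatorname{tr}B-\ln\det B$ and obtained R-linear and Q-superlinear convergence on uniformly convex problems, for a class of line searches that contains backtracking. Such measures have since given explicit rates, locally in the work of Rodomanov and Nesterov [17], and globally in that of Rodomanov [16] and of Jin, Jiang, and Mokhtari [8]. Jin and Mokhtari [9] treat strongly self-concordant functions. These rates have the form $\exp(-ck\ln k)$.

Newton's method is much faster. On a self-concordant function it reaches accuracy $\epsilon$ in $O(1+\Delta+\ln\ln(1/\epsilon))$ steps, where $\Delta=f(x_1)-\min f$ (Nesterov and Nemirovskii [12]). For secant methods, doubly exponential convergence is known asymptotically with exact line searches (Burmeister [2]), and locally for Broyden's method (Gay [5]). Davidon [4] combined positive definiteness with termination on quadratics without line searches. Recently Kumada, Marumo, and Takeda [10] obtained an explicit global doubly exponential rate for a BFGS variant. Their method uses exact generalized eigenvectors of the true Hessian at every iteration, together with a gradient descent safeguard.

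Our main result, Theorem 5.1, is that (1.2)–(1.3) with backtracking has the global complexity stated in the abstract on self-concordant functions. The method sees only the pairs $(s_k,y_k)$ produced by its own steps. It has no restarts or safeguards and needs no problem constants. We know of no earlier bound of this form for such a method. We also show that the global convergence theorems of Powell and of Byrd and Nocedal for convex problems carry over to (1.3). The second of these needs a new argument, because the trace recursion no longer controls the angle between $d_k$ and $-g_k$.

We make no claim to the formula itself. It belongs to the rank-one class of Broyden [1] and to the family of Huang [7], and it lies between the two unsymmetric updates discussed by Pearson [13]. The vector $y+Bs$ also occurs in the symmetric formula of Hoshino [6]. Termination of rank-one methods on quadratics is due to Gay [5]; what we need, and prove, is an explicit estimate of its stability.

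Section 2 treats the update apart from any algorithm. Global convergence is the subject of §3, the order of convergence that of §4, and complexity that of §5. We call a matrix $B$ *positive definite* if $x^TBx>0$ for all $x\ne0$, whether or not it is symmetric. The norm $\|\cdot\|$ is Euclidean, $\|x\|_A=(x^TAx)^{1/2}$, $f_k=f(x_k)$, and $G(x)$ is the Hessian of $f$. The iteration stops if $g_k=0$, and asymptotic statements refer to runs that do not stop.

**2. Basic properties of the update.** Let $B$ be positive definite, let $H=B^{-1}$, and let $S$ and $T$ be the symmetric parts of $B$ and $H$. Then
$$T=H^TSH=HSH^T,\qquad T\preceq S^{-1}. \tag{2.1}$$
For the inequality, put $x=Bz$ and note that $\|x\|_T^2=\|z\|_S^2=x^Tz\le\|x\|_{S^{-1}}\|x\|_T$.

We consider one update with $y^Ts>0$, and mark updated quantities by a subscript $+$. Put
$$a=y^Ts,\quad b=s^TBs,\quad u=y-Bs,\quad v=y+B^Ts,\quad p=S^{-1}v/\|v\|_{S^{-1}}.$$
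The distance of a pair $(\xi,\gamma)\in\mathbf R^{2n}$ from the graph of $B$ will be measured by
$$Q_B(\xi,\gamma)=\|\gamma-B\xi\|^2_{S^{-1}}=\|\gamma+B^T\xi\|^2_{S^{-1}}-4\xi^T\gamma. \tag{2.2}$$
The two expressions agree because $\gamma+B^T\xi=(\gamma-B\xi)+2S\xi$. In particular, there is a number $\delta=\delta(B;s,y)\ge0$ such that
$$\|u\|_{S^{-1}}=2\sqrt a\,\sinh\delta,\qquad \|v\|_{S^{-1}}=2\sqrt a\,\cosh\delta. \tag{2.3}$$
It measures how badly $Bs$ predicts $y$. Both $\delta$ and the update are invariant under a change of variables $(B,s,y)\mapsto(A^TBA,A^{-1}s,A^Ty)$.

THEOREM 2.1. *If $B$ is positive definite and $y^Ts>0$, then $B_+$ is positive definite, $B_+s=y$, and*
$$Q_{B_+}(\xi,\gamma)=Q_B(\xi,\gamma)-(\gamma^Tp+\xi^TBp)^2+\frac{(\gamma^Ts+\xi^Ty)^2}{a}. \tag{2.4}$$
*Moreover,*
$$S_+^{-1}=S^{-1}-pp^T+\frac{ss^T}{a},\qquad T_+^{-1}=T^{-1}-(Bp)(Bp)^T+\frac{yy^T}{a}, \tag{2.5}$$
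$$\frac{\det S_+}{\det S}=\left(\frac{2a\cosh\delta}{a+b}\right)^2\ge\frac ab. \tag{2.6}$$

*Proof.* Since $v^Ts=a+b>0$, we have $B_+s=y$. Let $h_1,\dots,h_{n-1}$ be an $S$-orthonormal basis of the hyperplane $v^Th=0$. Together with $p$, these vectors form an $S$-orthonormal basis of $\mathbf R^n$. Also
$$B_+h_i=Bh_i,\qquad 2h_i^TS_+s=h_i^Ty+s^TBh_i=h_i^Tv=0,\qquad s^TS_+s=a.$$
Hence $h_1,\dots,h_{n-1},s/\sqrt a$ is an $S_+$-orthonormal basis, and $S_+$ is positive definite.

For any $S$-orthonormal basis $\{h\}$ we have $\|\gamma+B^T\xi\|_{S^{-1}}^2=\sum_h(\gamma^Th+\xi^TBh)^2$. The sums for $B$ and $B_+$ differ only in their last terms, which proves (2.4). Setting $\xi=0$ or $\gamma=0$ gives (2.5), since $T^{-1}=B^TS^{-1}B$.

The coefficient of $p$ in the expansion of $s$ in the first basis is $p^TSs$. Therefore $\det S_+/\det S=a/(p^TSs)^2$. Now $p^TSs=(a+b)/(2\sqrt a\cosh\delta)$ and $(p^TSs)^2\le b$, which gives (2.6). □

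LEMMA 2.1. *Under the hypotheses of Theorem 2.1, with $w$ as in (1.4),*
$$e^{-2\delta}\le a/b\le e^{2\delta},\qquad T_+\preceq e^{2\delta}T,\qquad \|w\|_{T^{-1}}\le\frac{2\cosh\delta}{\sqrt a}. \tag{2.7}$$

*Proof.* The first relation follows from $|a-b|=|u^Ts|\le2\sqrt{ab}\sinh\delta$. Next, $u^TS^{-1}v=4a\cosh^2\delta-2(a+b)$. Thus, if $\|x\|_S=1$,
$$x^TS_+x=1+\frac{(x^Tu)(x^Tv)}{a+b}\le1+\frac{u^TS^{-1}v+\|u\|_{S^{-1}}\|v\|_{S^{-1}}}{2(a+b)}=\frac{a(1+e^{2\delta})}{a+b}\le e^{2\delta}.$$
So $S_+\preceq e^{2\delta}S$. By (2.1), $\|s-Hy\|_{T^{-1}}=\|u\|_{S^{-1}}$, so that $\delta(H;y,s)=\delta$. The same argument applied to (1.4) therefore gives $T_+\preceq e^{2\delta}T$. Finally, $w=H^Tv/(a+y^THy)$ and $\|H^Tv\|_{T^{-1}}=\|v\|_{S^{-1}}$. □

To compare $B$ with a symmetric positive definite matrix $G$ we use
$$\Phi(B,G)=\ln\det\frac{B+G}{2}-\frac12\ln\det S-\frac12\ln\det G. \tag{2.8}$$
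This function is also invariant under changes of variables. For symmetric $B$ it is the S-divergence studied by Sra [18]. It then equals $\sum_i\ln\cosh(\frac12\ln\sigma_i)$, where the $\sigma_i$ are the eigenvalues of $G^{-1}B$. Consequently
$$\Phi(B,G)\le\tfrac n2\ln\kappa\quad\text{if } B=B^T \text{ and }\ \kappa^{-1}G\preceq B\preceq\kappa G. \tag{2.9}$$

THEOREM 2.2. *Let $B$ be positive definite, let $y^Ts>0$, and let $G$ and $G'$ be symmetric positive definite. Then*
$$\Phi(B_+,G)\le\Phi(B,G)-\ln\cosh\delta(B;s,y)+2\delta(G;s,y). \tag{2.10}$$
*If $e^{-\theta}G\preceq G'\preceq e^\theta G$, then*
$$|\Phi(B,G')-\Phi(B,G)|\le n\theta/2. \tag{2.11}$$

*Proof.* We may take $G=I$. The matrix $Z=2(B+I)^{-1}-I=(I-B)(I+B)^{-1}$ satisfies $\|Z\|\le1$, because $B$ is positive definite. Since $u+(B+I)s=y+s$ and $v^T=s^T(B+I)+(y-s)^T$,
$$\frac{\det(B_++I)}{\det(B+I)}=\frac{v^T(B+I)^{-1}(y+s)}{a+b}=\frac{\|y+s\|^2+(y-s)^TZ(y+s)}{2(a+b)}.$$
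Let $\delta'=\delta(I;s,y)$. By (2.3) and (2.6),
$$e^{\Phi(B_+,I)-\Phi(B,I)}\cosh\delta\le\cosh^2\delta'+\sinh\delta'\cosh\delta'\le e^{2\delta'},$$
which is (2.10).

For (2.11), write $G'=e^X$ with $X$ symmetric and $\|X\|\le\theta$. Then $\frac{d}{dt}\Phi(B,e^{tX})=\frac12\operatorname{tr}(Z_tX)$, where $Z_t$ is formed like $Z$ from $e^{-tX/2}Be^{-tX/2}$. This derivative is at most $n\theta/2$ in modulus. □

LEMMA 2.2. *Let $B$ be positive definite and $\Phi=\Phi(B,I)$. Then $\Phi\ge0$, the eigenvalues of $S$ and $T$ lie in $[\frac14e^{-2\Phi},4e^{2\Phi}]$, and $\det(I+H)\le4^ne^{2\Phi}$.*

*Proof.* Let $W=\frac12S^{-1/2}(B^T+I)$, so that $\det W=e^\Phi$. By (2.2) with $\gamma=\xi$, every singular value of $W$ is at least 1. Hence $\Phi\ge0$ and $\|W\|\le e^\Phi$. For a unit vector $x$,
$$\tfrac12(1+x^TSx)=x^TS^{1/2}Wx\le e^\Phi(x^TSx)^{1/2},$$
which gives the bounds for $S$. Those for $T$ follow because $\Phi(H,I)=\Phi$ by (2.1).

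The determinant of a positive definite matrix is at least that of its symmetric part. Thus $\det T\le\det(I+H)$, and
$$e^\Phi=2^{-n}\det(I+H)(\det T)^{-1/2}\ge2^{-n}\det(I+H)^{1/2}.\qquad\square$$

**3. Global convergence.** We now return to the iteration (1.2)–(1.3). From here on, $B_1$ is an arbitrary positive definite matrix. Let $\delta_k=\delta(B_k;s_k,y_k)$ and $\lambda_k=\|g_k\|_{T_k}$. Then
$$\lambda_k^2=-g_k^Td_k=\|d_k\|_{S_k}^2,\qquad b_k=\alpha_k^2\lambda_k^2,\qquad g_{k+1}=(1-\alpha_k)g_k+u_k.$$
From (2.1), (2.3), and (2.7) we obtain
$$\|u_k\|_{T_k}\le\alpha_k(e^{2\delta_k}-1)\lambda_k, \tag{3.1}$$
$$\lambda_{k+1}\le e^{\delta_k}\left[\,|1-\alpha_k|+\alpha_k(e^{2\delta_k}-1)\right]\lambda_k. \tag{3.2}$$

The Wolfe conditions, with $0<\eta<\eta'<1$, are
$$f(x_k+\alpha d_k)\le f_k+\eta\alpha g_k^Td_k, \tag{3.3}$$
$$\nabla f(x_k+\alpha d_k)^Td_k\ge\eta'g_k^Td_k. \tag{3.4}$$
For these we can adapt the trace and determinant argument of Powell [14].

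THEOREM 3.1. *Let $f$ be convex and bounded below on $\mathbf R^n$, with Lipschitz continuous gradient, and let each $\alpha_k$ satisfy (3.3)–(3.4). Then $\liminf\|g_k\|=0$. If the initial level set is bounded, then $f_k\to\min f$.*

*Proof.* By (3.4), $a_k\ge(1-\eta')b_k/\alpha_k>0$. Convexity gives $\|y_k\|^2\le Ma_k$, where $M$ is the Lipschitz constant. So (2.1) and (2.5) give $S_k\preceq T_k^{-1}\preceq CkI$ for some $C$. By (2.6),
$$\prod_{j\le k}\alpha_j\ge(1-\eta')^k\frac{\det S_1}{(C(k+1))^n}.$$
The arithmetic-geometric mean inequality yields $\sum_{j\le k}\alpha_j\ge ck$ for some $c>0$, and summation by parts yields $\sum\alpha_k/k=\infty$. On the other hand,
$$f_k-f_{k+1}\ge\eta\alpha_k\lambda_k^2\ge\frac{\eta\alpha_k\|g_k\|^2}{Ck},$$
and the left side is summable. This proves the first assertion. The second follows from convexity and the monotonicity of $\{f_k\}$. □

To obtain a rate we need uniform convexity, but not second derivatives.

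*Assumptions* 3.1. The function $f$ is continuously differentiable on $\mathbf R^n$, the set $D=\{x:f(x)\le f_1\}$ is convex, and there are $m,M>0$ such that, for all $x,x'\in D$,
$$(\nabla f(x)-\nabla f(x'))^T(x-x')\ge m\|x-x'\|^2,\qquad\|\nabla f(x)-\nabla f(x')\|\le M\|x-x'\|.$$

Then $D$ is compact, and $f$ has a unique minimizer $x_*$, with value $f_*$. We put
$$\mu=\frac{m}{2(1+M^2)},\qquad q_k=\|p_k\|^2+\|B_kp_k\|^2.$$
For steps within $D$,
$$e^{2\delta(I;s_k,y_k)}\le2\cosh2\delta(I;s_k,y_k)=\frac{\|s_k\|^2+\|y_k\|^2}{a_k}\le\frac1{2\mu}.$$
Taking traces in (2.5), and using (2.10) with $\ln\cosh\delta\ge\delta-\ln2$, we find
$$\operatorname{tr}T_{k+1}^{-1}+\sum_{j\le k}q_j\le\operatorname{tr}(S_1^{-1}+T_1^{-1})+\frac{k}{2\mu},\qquad\sum_{j\le k}\delta_j\le\Phi(B_1,I)+k\ln\frac1\mu. \tag{3.5}$$

For the BFGS update, the corresponding inequality shows that most search directions are far from orthogonal to the gradient [3, Thm. 2.1]. That conclusion is not available here, since $q_k$ refers to $p_k$ and not to $s_k$. The next theorem takes its place. It bounds a weighted sum of all future reductions in $f$ in terms of the present search direction, however the later points are chosen.

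THEOREM 3.2. *Let Assumptions 3.1 hold. Let $\{x_k\}$ be any sequence with $x_{k+1}\ne x_k$ and $f_{k+1}\le f_k$, let $\{B_k\}$ be given by (1.3), and let $d_k=-H_kg_k$. Then, for every $j$,*
$$\sum_{k\ge j}\frac{f_k-f_{k+1}}{3+q_j+\dots+q_k}\le\frac{\lambda_j^2+\|d_j\|^2}{4\mu}. \tag{3.6}$$

*Proof.* Let $z_k=(x_k,g_k)$ and $Q_k=Q_{B_k}$. For $z=(x,g)\in\mathbf R^{2n}$ define
$$F(z)=\sup_k\left[f_k+g_k^T(x-x_k)+\mu\|z-z_k\|^2\right].$$
This is finite because the $z_k$ are bounded, and $F(z)-\mu\|z\|^2$ is convex. Since
$$f_i-f_k-g_k^T(x_i-x_k)\ge\tfrac m2\|x_i-x_k\|^2\ge\mu\|z_i-z_k\|^2,$$
we have $F(z_i)=f_i$ for all $i$. For $\Lambda>0$ let
$$V_k(\Lambda)=\sup_z\left[\frac{f_k-F(z)}{\Lambda}-\frac{Q_k(z-z_k)}{\Lambda^2}\right]=\sup_\zeta\left[\frac{f_k-F(z_k+\Lambda\zeta)}{\Lambda}-Q_k(\zeta)\right].$$
The choice $\zeta=0$ shows that $V_k\ge0$.

The secant equation gives $Q_{k+1}(z-z_{k+1})=Q_{k+1}(z-z_k)$, and (2.4) gives $Q_{k+1}(\zeta)\ge Q_k(\zeta)-q_k\|\zeta\|^2$. Hence, with $\Lambda'=\Lambda+q_k/\mu$,
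$$V_{k+1}(\Lambda')+\frac{f_k-f_{k+1}}{\Lambda'}\le\sup_\zeta\left[\frac{f_k-F(z_k+\Lambda'\zeta)}{\Lambda'}+\mu(\Lambda'-\Lambda)\|\zeta\|^2-Q_k(\zeta)\right].$$
By convexity, $(F(z_k+t\zeta)-f_k)/t-\mu t\|\zeta\|^2$ is nondecreasing in $t>0$. The right side is therefore at most $V_k(\Lambda)$, and we have shown that
$$V_{k+1}(\Lambda+q_k/\mu)\le V_k(\Lambda)-\frac{f_k-f_{k+1}}{\Lambda+q_k/\mu}. \tag{3.7}$$

It remains to bound $V_j(3/\mu)$. Write $\zeta=(\xi,\gamma)$. We have
$$-g_j^T\xi=d_j^T(\gamma+B_j^T\xi)-d_j^T\gamma,$$
and, by (2.2),
$$Q_j(\zeta)+3\|\zeta\|^2\ge\|\gamma+B_j^T\xi\|_{S_j^{-1}}^2+\|\gamma\|^2.$$
Bounding $F$ from below by its $j$th term, we obtain
$$V_j(3/\mu)\le\sup_\zeta\left[-g_j^T\xi-3\|\zeta\|^2-Q_j(\zeta)\right]\le\tfrac14\left(\|d_j\|_{S_j}^2+\|d_j\|^2\right).$$
Repeated use of (3.7), starting from $k=j$ and $\Lambda=3/\mu$, gives (3.6). □

Following [3], we allow any line search for which there are $\eta_1,\eta_2>0$ such that
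$$f_k-f_{k+1}\ge\min\left\{\eta_1\lambda_k^4/\|d_k\|^2,\ \eta_2\lambda_k^2\right\}. \tag{3.8}$$
Under Assumptions 3.1 this covers the Wolfe conditions, since (3.4) gives $M\alpha_k\|d_k\|^2\ge(1-\eta')\lambda_k^2$. It also covers backtracking, by which we mean the following procedure.

ALGORITHM 3.1. Fix $0<\eta<\frac12$ and $0<\tau\le\tau'<1$. Begin with $\alpha=1$. As long as (3.3) fails, replace $\alpha$ by a number in $[\tau\alpha,\tau'\alpha]$. The final value is $\alpha_k$.

Indeed, if $\alpha_k=1$, then (3.8) holds with $\eta_2=\eta$. Every rejected trial exceeds the least positive $\alpha$ for which (3.3) is an equality. The segment up to that point lies in $D$, so this $\alpha$ is at least $2(1-\eta)\lambda_k^2/(M\|d_k\|^2)$. We may thus take $\eta_1=2\tau\eta(1-\eta)/M$ (compare [3, Lemma 4.1]).

On average the denominators in (3.6) grow only linearly. We now show that the divergence of the harmonic series forces geometric convergence.

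THEOREM 3.3. *Let Assumptions 3.1 hold, and let the iteration (1.2)–(1.3) satisfy (3.8). Then $f_k-f_*=O(r^k)$, where $r<1$ depends only on $m,M,\eta_1,\eta_2$. In particular, $\sum\|x_k-x_*\|<\infty$.*

*Proof.* By (2.7), $\|d_k\|^2/\lambda_k^2=\|s_k\|^2/b_k\le e^{2\delta_k}/m$. So (3.8) gives
$$f_k-f_{k+1}\ge\min\{\eta_1m,\eta_2\}\,e^{-2\delta_k}\lambda_k^2.$$
Fix an integer $L\ge2$, and for $1\le l\le L$ put
$$\sigma=\sum_{i=1}^L\frac1i,\qquad\pi_l=\frac1{l\sigma},\qquad A_{jl}=\frac{3+q_j+\dots+q_{j+l}}{l}.$$
By (3.6) there is a constant $C_1$, depending only on $m,M,\eta_1,\eta_2$, such that
$$\sigma\sum_{l=1}^L\pi_l\frac{e^{-2\delta_{j+l}}\lambda_{j+l}^2}{A_{jl}}\le C_1e^{2\delta_j}\lambda_j^2.$$
The $\pi_l$ sum to 1, so concavity of the logarithm gives
$$\sum_l\pi_l\ln\frac{\lambda_{j+l}^2}{\lambda_j^2}\le\ln\frac{C_1}{\sigma}+2\delta_j+\sum_l\pi_l\left(2\delta_{j+l}+\ln A_{jl}\right). \tag{3.9}$$

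By (3.5), $k^{-1}\sum_{j\le k}A_{jl}\le3+1/\mu+O(1/k)$, and hence $\sum_{j\le k}\ln A_{jl}\le k\ln(3+1/\mu)+O(1)$. We sum (3.9) over $j\le k$. The left side telescopes, and (3.5) gives
$$\sum_l\pi_l\sum_{i=1}^l\ln\lambda_{k+i}^2\le k\ln\frac{C_1(3+1/\mu)}{\sigma\mu^4}+O(1).$$
Choose $L$ so large that the coefficient of $k$ is at most $-1$. The weights on the left add up to $L/\sigma$, so
$$\min_{1\le i\le L}\lambda_{k+i}^2=O(e^{-\sigma k/L}).$$
For each such $i$,
$$2m(f_{k+L}-f_*)\le\|g_{k+i}\|^2\le\lambda_{k+i}^2\operatorname{tr}T_{k+i}^{-1}.$$
The trace is $O(k)$ and $\sigma>1$, so the result holds with $r=e^{-1/L}$. The last assertion follows from $\frac m2\|x_k-x_*\|^2\le f_k-f_*$. □

**4. Termination and order of convergence.** Given $H$, $g$, and a matrix $G$, we put $A=I-GH$ and define the polynomials
$$\chi(t)=\det(tI-A),\qquad\phi(t)=\operatorname{adj}(tI-A)\,g. \tag{4.1}$$
The vector polynomial $\phi$ has degree at most $n-1$, and its coefficient of $t^{n-1}$ is $g$.

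LEMMA 4.1. *Let $s=-\alpha Hg$, $y=Gs$, and $g_+=g+y$, and let $H_+$ be given by (1.4). If $\chi_+$ and $\phi_+$ are formed with the same $G$, then*
$$\chi_+=t\alpha\left[(t-1)w^T\phi-(w^Tg)\chi\right], \tag{4.2}$$
$$\phi_+=t\alpha\left[(w^T\phi)g_+-(w^Tg)\phi\right]+(1-\alpha)(w^T\phi)y-\alpha(w^Tg)\chi y. \tag{4.3}$$

*Proof.* It suffices to verify the identities for large $t$. We have $w^Ty=1$, $A_+=A-Ayw^T$, and $y=\alpha(A-I)g$. With $R=(tI-A)^{-1}$,
$$RAy=tRy-y,\qquad Ry=\alpha\left[(t-1)Rg-g\right].$$
Thus $\chi_+=\chi(1+w^TRAy)=t\chi\,w^TRy$, which is (4.2). The Sherman–Morrison formula gives
$$\chi_+R_+g=\chi\left[t(w^TRy)Rg-(w^TRg)(tRy-y)\right]=t\alpha\left[(w^T\phi)g-(w^Tg)\phi\right]+(w^T\phi)y.$$
Since $A_+y=0$, we also have $\chi_+R_+y=\chi_+y/t$. The sum of these two expressions is (4.3). □

Suppose that $f$ is a strictly convex quadratic with Hessian $G$, and that $t^j$ divides $\chi$ and $\phi$. After any step, $t^j$ divides $\phi_+$ and $t^{j+1}$ divides $\chi_+$. If the next step has $\alpha=1$, then $t^{j+1}$ divides both polynomials.

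A stretch of iterations containing $2n$ unit steps contains $n$ disjoint pairs of consecutive steps that end in a unit step: pair every second unit step with the step before it. After such a stretch $t^n$ divides $\phi$, so that $g=0$. Thus *the method terminates on a strictly convex quadratic after at most $2n$ unit steps*, whatever the other steplengths are. This is essentially the theorem of Gay [5].

The next result bounds the effect of a varying Hessian. For §5 it is essential that $\bar\Phi$ enter the exponent only once, and not once per step.

THEOREM 4.1. *Consider steps $i,\dots,K-1$ of (1.2)–(1.3), with $y_k^Ts_k>0$ and $0<\alpha_k\le1$, at least $2n$ of which are unit steps. Suppose that $y_k=\bar G_ks_k$ with $\|\bar G_k-I\|\le\rho$, where $0<\rho\le1$, and that $\Phi(B_k,I)\le\bar\Phi$ for $i\le k\le K$. Then, for an absolute constant $C$,*
$$\|g_K\|\le\rho\,\exp\left(C\Big[\bar\Phi+K-i+\sum_{k=i}^{K-1}\delta_k\Big]\right)\max_{i\le k<K}\|g_k\|. \tag{4.4}$$

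*Proof.* Form the polynomials (4.1) from $H_k$, $g_k$, and $G=I$, and let $\chi_{kl}$ and $\phi_{kl}$ be their coefficients of $t^l$. For $0\le j\le n$ put
$$X_{k,j}=\lambda_k\sum_{l<j}|\chi_{kl}|,\qquad Y_{k,j}=X_{k,j}+\sum_{l<j}\|\phi_{kl}\|_{T_k}.$$
Note that $Y_{k,0}=0$ and $Y_{k,n}\ge\lambda_k$.

We first examine the dependence of these numbers on $G$. Let $|t|=1$, and let $G$ be a complex matrix with $\|G-I\|\le1$. Let $\sigma_l$ be the singular values of $H_k$. In the basis of right singular vectors, the columns of $(t-1)I+GH_k$ have norms at most $2+2\sigma_l$. By Hadamard's inequality and Lemma 2.2, its determinant and cofactors are bounded by
$$\prod_l(2+2\sigma_l)\le3^n\det(I+H_k^TH_k)^{1/2}\le3^n\det(I+H_k)\le12^ne^{2\bar\Phi}.$$

Now let $\|G-I\|\le\rho$. Apply the Schwarz lemma along $I+\theta(G-I)/\rho$, $|\theta|\le1$, and then Cauchy's estimate in $t$. Replacing $I$ by $G$ changes each $\chi_{kl}$ by at most $2\rho\,12^ne^{2\bar\Phi}$, and each $\phi_{kl}$ by at most $n\|g_k\|$ times that amount. By Lemma 2.2, it therefore changes $X_{k,j}$ and $Y_{k,j}$ by at most
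$$\rho\Gamma\lambda_k,\qquad\Gamma=10n^212^ne^{4\bar\Phi}. \tag{4.5}$$

Next we estimate a single step, omitting the index $k$. By (2.7), (3.1), and $\alpha\le1$,
$$\alpha\|w\|_{T^{-1}}\le\frac{2e^{2\delta}}{\lambda},\qquad\|y\|_T\le\alpha e^{2\delta}\lambda,\qquad\|g_+\|_T\le e^{2\delta}\lambda,\qquad\|\cdot\|_{T_+}\le e^\delta\|\cdot\|_T.$$
If the polynomials before and after the step are both formed with $\bar G_k$, then (4.2)–(4.3) give, for $j\ge1$ and $\beta=8e^{5\delta}$,
$$X_{+,j}\le\beta Y_{j-1},\qquad Y_{+,j}\le\beta\left[Y_{j-1}+(1-\alpha)Y_j+X_j\right].$$

We return to $G=I$ by means of (4.5). With $E=\rho\Gamma\max_{i\le k<K}\lambda_k$, and since $\lambda_{k+1}\le\beta_k\lambda_k$,
$$X_{k+1,j}\le\beta_k\left[Y_{k,j-1}+2E\right],$$
$$Y_{k+1,j}\le\beta_k\left[Y_{k,j-1}+(1-\alpha_k)Y_{k,j}+X_{k,j}+4E\right].$$
Let $U_{k,j}=Y_{k,j}+E$. Every step satisfies $U_{k+1,j}\le5\beta_kU_{k,j}$. If $\alpha_{k+1}=1$, then
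$$U_{k+2,j}\le\beta_{k+1}\left[U_{k+1,j-1}+X_{k+1,j}+4E\right]\le(5\beta_k)(5\beta_{k+1})U_{k,j-1}.$$
We use the second inequality on $n$ disjoint pairs of steps, and the first on all other steps. Since $U_{i,0}=E$,
$$\lambda_K\le U_{K,n}\le E\prod_{k=i}^{K-1}40e^{5\delta_k}.$$
Lemma 2.2 and the inequality $K-i\ge2n$ now give (4.4). □

When $f$ is twice continuously differentiable along a step, we take $\bar G_k=\int_0^1G(x_k+ts_k)\,dt$.

COROLLARY 4.1. *In addition to the hypotheses of Theorem 3.3, let $f$ be twice continuously differentiable near $x_*$, with $\|G(x)-G(x_*)\|=O(\|x-x_*\|)$. Suppose that the line search takes $\alpha_k=1$ whenever this value satisfies (3.3)–(3.4), where $\eta<\frac12$. (Algorithm 3.1 does so.) Then $\alpha_k=1$ for all large $k$, the iterates converge Q-superlinearly, and*
$$\|x_{k+2n}-x_*\|=O(\|x_k-x_*\|^2).$$

*Proof.* Change variables so that $G(x_*)=I$. By Theorem 3.3, the numbers $\|\bar G_k-I\|$, defined for large $k$, are summable, and hence so are the $\delta(I;s_k,y_k)$. By (2.10), $\Phi(B_k,I)$ is bounded and $\delta_k\to0$. Lemma 2.2 then shows that $\lambda_k$, $\|d_k\|$, $\|g_k\|$, and $\|x_k-x_*\|$ are within constant factors of one another.

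By (2.7), $\|d_k\|^2/\lambda_k^2=(\|s_k\|^2/a_k)(a_k/b_k)\to1$. Taylor's theorem gives
$$f(x_k+d_k)-f_k=\left(-\tfrac12+o(1)\right)\lambda_k^2,\qquad\nabla f(x_k+d_k)^Td_k=o(\lambda_k^2).$$
So the unit step is eventually taken, and (3.2) gives $\lambda_{k+1}/\lambda_k\to0$. Finally, apply Theorem 4.1 with $K=i+2n$ and $\rho=O(\|x_i-x_*\|)$. □

The last conclusion is false for the BFGS method, as can be seen from the two-variable quadratic model studied by Powell [15].

*Example* 4.1. Apply the BFGS method with Algorithm 3.1 to $f(x)=\frac12\|x\|^2$ on $\mathbf R^2$. The update is $H_{k+1}-I=P_k(H_k-I)P_k$, where $P_k$ is the orthogonal projector onto $s_k^\perp$.

Suppose that $H_k=I+\theta_kh_kh_k^T$, with $\|h_k\|=1$ and $0<\theta_k\le1-2\eta$. Then the unit step is accepted, and $x_{k+1}=-\theta_k(h_k^Tx_k)h_k$. Let $r_k$ be the absolute ratio of the components of $x_k$ along and perpendicular to $h_k$. The matrix $H_{k+1}$ has the same form, with $h_{k+1}\perp s_k$, and
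$$r_{k+1}=\frac1{(1+\theta_k)r_k},\qquad\theta_{k+1}=\frac{\theta_k}{1+r_{k+1}^{-2}}.$$

Take $r_1=1$ and $\theta_1=1-2\eta$. Then $\ln r_k$ is an alternating sum of the decreasing numbers $\ln(1+\theta_j)$, so $\frac12\le r_k\le2$. Hence $\theta_{k+1}\ge\theta_k/5$ and $\|x_{k+1}\|\ge\theta_k\|x_k\|/\sqrt5$. It follows that $f_k\ge e^{-Ck^2}$, and accuracy $\epsilon$ requires at least a constant multiple of $\sqrt{\ln(1/\epsilon)}$ iterations.

**5. Complexity with a backtracking line search.** We now give up uniform convexity and Lipschitz continuity of the gradient, and work in the usual setting for Newton's method.

*Assumptions* 5.1. The function $f$ is three times continuously differentiable and bounded below on an open convex set $\Omega$, and it tends to $+\infty$ at the boundary of $\Omega$. Its Hessian is positive definite, and
$$|D^3f(x)[h,h,h]|\le2\|h\|_x^3,\qquad\text{where }\|h\|_x=\|h\|_{G(x)}.$$

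We set $f=+\infty$ outside $\Omega$. The following facts are standard (Nesterov [11, Chap. 5]). The function has a unique minimizer $x_*$, and
$$|D^3f(x)[h,z,z]|\le2\|h\|_x\|z\|_x^2. \tag{5.1}$$
If $r=\|h\|_x<1$, then $x+h\in\Omega$ and
$$(1-r)^2G(x)\preceq G(x+h)\preceq(1-r)^{-2}G(x), \tag{5.2}$$
$$f(x+h)\le f(x)+\nabla f(x)^Th+\frac{r^2}{2(1-r)}. \tag{5.3}$$
With $\omega(r)=r-\ln(1+r)$ and $\nu(x)=\|\nabla f(x)\|_{G(x)^{-1}}$,
$$f(x)-f_*\ge\max\{\omega(\nu(x)),\ \omega(\|x-x_*\|_{x_*})\},\qquad f(x)-f_*\le\nu(x)^2\ \text{ if }\nu(x)\le\tfrac12. \tag{5.4}$$

In this section, $C$ denotes a positive constant that depends only on $\eta,\tau,\tau'$ and may change from line to line. We write $\Phi_k=\Phi(B_k,G(x_k))$, and we measure a step by
$$\ell_k=\int_0^1\|s_k\|_{x_k+ts_k}\,dt.$$
By (5.1), the Hessians at any two points of the step are within a factor $e^{2\ell_k}$ of each other. Hence $\bar G_k$ is within that factor of both $G(x_k)$ and $G(x_{k+1})$. Since $\delta(\bar G_k;s_k,y_k)=0$, Theorem 2.2 gives
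$$\Phi_{k+1}\le\Phi_k-\ln\cosh\delta_k+2n\ell_k. \tag{5.5}$$

LEMMA 5.1. *Let Assumptions 5.1 hold and let $\alpha_k$ be computed by Algorithm 3.1. There is $c_0>0$, depending only on $\eta$ and $\tau$, such that $\alpha_k=1$ and $\lambda_{k+1}\le\lambda_k/e$ whenever $\delta_k+\ell_k\le c_0$. Moreover, with $\gamma_k=(f_k-f_{k+1})/\eta$, every step satisfies*
$$\ell_k\le\gamma_k+\sqrt{2\gamma_k}, \tag{5.6}$$
$$\ln(1/\alpha_k)\le C+2\delta_k+2\ell_k+\gamma_k. \tag{5.7}$$

*Proof.* We omit the index $k$. Let $r(t)=\|s\|_{x+ts}$ and $l(t)=\int_t^1r$. Self-concordance gives $|r'|\le r^2$, so $r(t')\le r(t)e^{l(t)-l(t')}$ for $t'\ge t$. Therefore
$$(1-t)r(t)\ge\int_t^1r(t')e^{l(t')-l(t)}dt'=1-e^{-l(t)}.$$
By (3.3),
$$\gamma\ge-g^Ts\ge f(x+s)-f(x)-g^Ts=\int_0^1(1-t)r(t)^2dt\ge\ell-1+e^{-\ell}\ge\frac{\ell^2}{2+\ell},$$
which implies (5.6).

Since $r(t)\ge e^{-\ell}r(0)$ and $a=\int_0^1r^2$, we obtain from (2.7)
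$$r(0)\le\ell e^\ell,\qquad\frac{\|d\|_x^2}{\lambda^2}=\frac{r(0)^2}{b}\le e^{2\delta+2\ell}. \tag{5.8}$$
Suppose that $\alpha<1$. Then a trial value $\hat\alpha\le\min\{1,\alpha/\tau\}$ was rejected. Let $\hat r=\hat\alpha\|d\|_x$, so that $\hat r\le r(0)/\tau$. If $\hat r<1$, then the failure of (3.3), together with (5.3) and (5.8), gives
$$\hat\alpha e^{2\delta+2\ell}>2(1-\eta)(1-\hat r). \tag{5.9}$$
As $2(1-\eta)>1$ and $\hat r\le\ell e^\ell/\tau$, this is impossible when $\delta+\ell$ is small. In that case $\alpha=1$, and (3.2) gives $\lambda_+\le\lambda/e$ once $c_0$ is small enough.

For (5.7) we may assume $\alpha<1$. If $\hat r\le\frac12$, then (5.9) gives $\alpha\ge\tau(1-\eta)e^{-2\delta-2\ell}$. Otherwise $r(0)>\tau/2$, and by (5.8),
$$\alpha=\frac{b}{-g^Ts}\ge\frac{\tau^2e^{-2\delta-2\ell}}{4\gamma}.$$
In both cases (5.7) follows. □

THEOREM 5.1. *Let Assumptions 5.1 hold, let $x_1\in\Omega$, and let $B_1$ be any positive definite matrix. Put*
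$$\Delta=f_1-f_*,\qquad N=n+\Phi(B_1,G(x_1))+n^2\Delta.$$
*Then, for every $\epsilon\in(0,\frac12)$, the iteration (1.2)–(1.3) with Algorithm 3.1 reaches $f_k-f_*\le\epsilon$ in at most*
$$CN+2n\log_2\log_2(1/\epsilon) \tag{5.10}$$
*iterations. The number of rejected trial steplengths in the whole run is at most $CN$. The constant $C$ depends only on $\eta,\tau,\tau'$.*

*Proof.* Strict convexity gives $a_k>0$, so the iteration is well defined. If it stops at $x_*$, the estimates below are to be read up to that index.

We first obtain a linear rate. Let $\theta_k=\ln\cosh\delta_k+\ell_k$. Every step satisfies
$$\ln\lambda_{k+1}\le\ln\lambda_k-1+C\theta_k. \tag{5.11}$$
If $\delta_k+\ell_k\le c_0$, this follows from Lemma 5.1. Otherwise $1+3\delta_k\le C\theta_k$, while (3.2) gives $\lambda_{k+1}\le e^{3\delta_k}\lambda_k$.

From (5.5), (5.6), and the Cauchy–Schwarz inequality,
$$\Phi_{k+1}+\sum_{j\le k}\theta_j\le\Phi_1+3n\sum_{j\le k}\ell_j,\qquad\sum_{j\le k}\ell_j\le C\left(\Delta+\sqrt{k\Delta}\right). \tag{5.12}$$
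By Lemma 2.2 and invariance, $\nu(x_k)$ and $\lambda_k$ are within a factor $2e^{\Phi_k}$ of each other. By (5.4), $\nu(x_1)\le2+2\Delta$. Summing (5.11) and using (5.12), we find
$$\ln\nu(x_{k+1})\le-k+C\left(1+\Phi_1+n\Delta+n\sqrt{k\Delta}\right)\le-\tfrac k2+CN.$$
So by (5.4) there is an integer $k_0$, with $\max\{n,8\}\le k_0\le CN$, such that
$$f_k-f_*\le e^{-k/2}\qquad(k\ge k_0). \tag{5.13}$$

Next we bound the accumulated errors of the whole run. By (5.12), $n\sum_{k<k_0}\ell_k\le CN$. By (5.6) and (5.13), $n\sum_{k\ge k_0}\ell_k\le Cne^{-k_0/4}\le C$. The first inequality of (5.12) now gives
$$\sup_k\Phi_k+\sum_k\theta_k\le CN. \tag{5.14}$$
A step with $\alpha_k<1$ has $\delta_k+\ell_k>c_0$, and hence $1+\delta_k+\ell_k\le C\theta_k$. There are thus at most $CN$ such steps. Each involves at most $\ln(1/\alpha_k)/\ln(1/\tau')$ rejections, so (5.7) and (5.14) prove the assertion about rejected trials. We also have, for all $i<K$,
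$$\sum_{k=i}^{K-1}\delta_k\le K-i+CN. \tag{5.15}$$

Finally we apply Theorem 4.1. Change variables so that $x_*=0$ and $G(0)=I$. By (5.4) and (5.13), $\|x_k\|\le\frac14$ for $k\ge k_0$. On the ball $\|x\|\le\frac14$, (5.2) gives
$$\tfrac9{16}I\preceq G(x)\preceq\tfrac{16}9I,\qquad\|G(x)-I\|\le4\|x\|.$$
Hence, for $k\ge k_0$, the numbers $\|x_k\|^2$, $\|g_k\|^2$, and $f_k-f_*$ are within absolute constant factors of one another. By (2.11) and (5.14), $\Phi(B_k,I)\le CN$.

For $i\ge k_0$, let $K(i)$ be the least $K$ such that steps $i,\dots,K-1$ include $2n$ unit steps. Then $K(i)-i\le CN$. Since $f_k$ decreases,
$$\rho=4\sup_{k\ge i}\|x_k\|\le\min\{1,\ C(f_i-f_*)^{1/2}\}.$$
Theorem 4.1 and (5.15) therefore give
$$f_{K(i)}-f_*\le e^{C_2N}(f_i-f_*)^2, \tag{5.16}$$
where $C_2>0$ depends only on $\eta,\tau,\tau'$.

By (5.13) we can choose $i_0$, with $k_0\le i_0\le CN$, such that $e^{C_2N}(f_{i_0}-f_*)\le\frac12$. Let $i_{j+1}=K(i_j)$. By induction from (5.16),
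$$e^{C_2N}(f_{i_j}-f_*)\le2^{-2^j}.$$
The steps from $i_0$ to $i_j-1$ consist of $2nj$ unit steps and at most $CN$ others. Thus $i_j\le CN+2nj$, and the choice $j=\lceil\log_2\log_2(1/\epsilon)\rceil$ proves (5.10). □

Together with (2.9), this gives the bound in the abstract. Example 4.1 shows that the theorem fails for the BFGS update, whatever constant is put in place of $CN$.

The iterates do not change when $f$ and $B_1$ are multiplied by the same positive number, and this has two consequences. First, for a strictly convex quadratic we can make $\Delta$ arbitrarily small. By the termination property of §4, backtracking then finds the exact minimizer in $O(n+\Phi_1)$ iterations. Second, suppose that $f\in C^3(\mathbf R^n)$, that $G(x)\succeq mI$, and that $G$ has Lipschitz constant $L>0$. Then $L^2f/(4m^3)$ satisfies Assumptions 5.1, so Theorem 5.1 applies with $\Delta$ and $\epsilon$ measured in units of $4m^3/L^2$.

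**6. Final remarks.** On self-concordant problems, a secant method with a backtracking line search can have a global complexity bound that is doubly logarithmic in the accuracy and logarithmic in the error of the initial matrix. The update (1.3) achieves this by keeping positive definiteness and giving up symmetry. Positive definiteness supplies descent directions and the recursions of §2, while the rank-one form supplies termination on quadratics.

Two of our estimates may be far from sharp. The rate in Theorem 3.3 does not depend on $n$, but our bound on $1/(1-r)$ is exponential in a power of the problem constants, whereas polynomial bounds are known for the BFGS method [8], [16]. Also, the term $n^2\Delta$ in Theorem 5.1 exceeds the $O(n\Delta)$ gradients that Newton's method would use in its damped phase if each Hessian were obtained by accurate differencing. We do not know whether it can be replaced by $n\Delta$. The analysis assumes exact arithmetic, and we make no claim about performance in practice.

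The results of §2 and Theorem 3.2 do not depend on how the steps are generated. They may therefore also be of use for trust region and constrained methods.
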